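\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}
\title{Arbitrary Adaptive Quantizers for\\ Noncoherent Fading Channels with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the noncoherent Rayleigh-fading channel with ergodic fading and without feedback, when each output sample passes through a quantizer with a fixed finite number of levels. The quantization regions are arbitrary Borel sets and may depend on all earlier quantizer outputs. We prove that if the spectral density of the fading is bounded away from zero on some interval, then the capacity per unit-energy, optimized over all such quantizers, is strictly below that of the unquantized channel. This covers bandlimited models such as Clarke's, where the fading is perfectly predictable from its unquantized past. If the spectrum is singular, then one bit per sample causes no loss. The converse rests on a continuity theorem for Gaussian processes that satisfy the interval condition: shifting one sample by $t$ changes the joint law of all quantizer outputs by at most $C|t|^{\alpha}$ in total variation, uniformly in the quantizer and in the number of samples.
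\end{abstract}

\section{Introduction}
\label{sec:intro}
We ask whether a receiver with a low-resolution analog-to-digital converter can learn a fading channel well enough to make quantization harmless at low signal-to-noise ratio. The figure of merit is the capacity per unit-energy \cite{verdu90}. Without a quantizer, it is the same whether or not the receiver knows the fading \cite{verdu02,lapidothshamai02}.

Koch and Lapidoth \cite{KL12,KL13} found that a one-bit quantizer separates these two cases. If the quantizer is told the fading, then it can place a threshold just below the received amplitude, and nothing is lost. If the fading is memoryless and unknown, then every Borel quantization region causes a loss. Physical channels lie in between. The fading is not revealed, but it has memory, so the receiver can estimate it from earlier quantizer outputs and adjust the quantizer accordingly. Fading with memory has been studied at low signal-to-noise ratio without quantization \cite{sethuramanhajek05} and with fixed sign quantizers \cite{mezghaninossek10,MNS17}, and adaptive thresholds have been used to track Gaussian processes \cite{ribeiro06}. These works do not determine whether adaptation can remove the loss.

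For bandlimited fading there are good reasons to think that it can. Such fading is determined exactly by its past, a property that changes the high-power behavior of the unquantized channel \cite{lapidoth05}. Pilots are free, because their energy can be made negligible compared with that of one strong pulse. And the receiver needs to learn only the one fading sample that multiplies this pulse, on which it may spend arbitrarily many quantizer outputs. Counting bits therefore gives no obstruction. In fact, the analogous task over a binary extension field can be solved: Guruswami and Wootters \cite{GW17} recover a whole symbol of a Reed--Solomon codeword from one bit of each of the other symbols.

We show that the loss nevertheless persists. If the spectral density is bounded away from zero on some interval, however short, then for every finite number of levels the capacity per unit-energy is strictly reduced. As in \cite{KL12}, we impose no restriction on the shape of the quantization regions, so the result covers modulo converters and quantizers that read arbitrarily remote digits of the samples. The main step is to show that, for such spectra, no quantizer can reliably detect a small shift of a single sample. For singular spectra, in contrast, one bit per sample suffices.

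The closest results we know concern the local leakage resilience of Shamir's secret sharing over prime fields \cite{BDIR18}. Sun and Wootters \cite{SW26} treat that problem through list recovery of the dual code, and Zhang, Wang, and Kong \cite{ZWK26} recently proved resilience to nonadaptive one-bit leakage at every positive rate. Our Proposition~\ref{prop:finite} has the same outline as their proof: split each function into a bounded structured part and a remainder, count the structured terms by list recovery, and gain a constant factor from each oscillating component. Their theorem does not apply here, because our samples are continuous, the quantizers are adaptive and may have structure at every scale, and the bound must not depend on the number of samples. We replace their higher-order Fourier analysis by a dither that can be hidden inside the fading, and algebraic list recovery by an approximate version over the reals.

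Section~\ref{sec:channel} sets up the model, and Section~\ref{sec:main} states the result on the capacity per unit-energy. Section~\ref{sec:cont} states the continuity theorem. Sections~\ref{sec:proof1}--\ref{sec:proofprop} contain the proofs.

\section{Channel Model and Capacity per Unit-Energy}
\label{sec:channel}
The time-$k$ input $x_k\in\CC$ produces the unquantized output
\begin{equation}
\tilde Y_k=H_kx_k+Z_k .
\end{equation}
The noise $\{Z_k\}$ consists of independent and identically distributed (i.i.d.) circularly-symmetric Gaussian variables of variance $\sigma^2$. The fading $\{H_k\}$ is independent of the noise. It is a stationary, circularly-symmetric Gaussian process of unit variance, with spectral distribution function $F$ on $[-\frac12,\frac12]$. We assume that $F$ is continuous. This is equivalent to ergodicity, and it implies weak mixing \cite[Ch.~14]{CFS82}. We call the almost-everywhere derivative $F'$ the spectral density. Both terminals know $F$, neither knows the realization of the fading, and there is no feedback.

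An \emph{adaptive $K$-level quantizer} of length $n$, where $K\ge2$, is a sequence $q=(q_1,\dots,q_n)$ of Borel maps that produces
\begin{equation}
Y_k=q_k\bigl(\tilde Y_k,Y^{k-1}\bigr)\in\{1,\dots,K\},
\end{equation}
where $Y^{k-1}=(Y_1,\dots,Y_{k-1})$. We write $Y^n=q(\tilde Y^n)$. The one-bit quantizers of \cite{KL12} for the noncoherent channel are included with $K=2$, and their separate quantization of the real and imaginary parts is included with $K=4$.

A rate per unit-energy $\dot R$ is achievable if, for every $\epsilon>0$ and all sufficiently large $\mathcal E$, there are a blocklength, an adaptive $K$-level quantizer, and a code with at least $e^{\dot R\mathcal E}$ codewords, each of energy at most $\mathcal E$, whose average error probability is at most $\epsilon$. The capacity per unit-energy $\dot C_K(0)$ is the supremum of the achievable rates. Logarithms are natural.

Let $P_{\mathbf x}$ be the law of $Y^n$ when $\mathbf x\in\CC^n$ is sent, and let $D(\cdot\|\cdot)$ denote relative entropy. The argument of \cite{verdu90} gives
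\begin{equation}
\label{eq:formula}
\dot C_K(0)=\sup_{n,\;q,\;\mathbf x\ne\mathbf 0}\frac{D(P_{\mathbf x}\|P_{\mathbf 0})}{\|\mathbf x\|_2^2}.
\end{equation}
Indeed, the mutual information between the message and $Y^n$ is at most the average of $D(P_{\mathbf x}\|P_{\mathbf 0})$ over the codewords, so Fano's inequality gives the upper bound. For the lower bound, fix $n$, $q$, and $\mathbf x$, and put $D=D(P_{\mathbf x}\|P_{\mathbf 0})$. Give each message its own slot of $N$ blocks. Send $\mathbf x$ in each block of that slot and zero elsewhere, and restart $q$ in every block. By weak mixing, the blocks in the active slot form an ergodic sequence, so the sum of their log-likelihood ratios exceeds $N(D-\epsilon)$ with probability tending to one. By Markov's inequality, an idle slot passes this test with probability at most $e^{-N(D-\epsilon)}$. Hence $e^{N(D-2\epsilon)}$ messages can be sent reliably with energy $N\|\mathbf x\|_2^2$.

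The unquantized channel has capacity per unit-energy $1/\sigma^2$ \cite{verdu02,lapidothshamai02}, so $\dot C_K(0)\le1/\sigma^2$.

\section{Main Result}
\label{sec:main}
Our converse assumes that, for some $f_0>0$,
\begin{equation}
\label{eq:band}
F'\ge f_0\quad\text{almost everywhere on some interval of positive length.}
\end{equation}
Nothing is assumed about $F'$ outside this interval. In particular, \eqref{eq:band} holds for Clarke's spectrum \cite{clarke68} with any positive Doppler spread.

\begin{theorem}
\label{thm:main}
For the channel of Section~\ref{sec:channel} and every finite $K\ge2$, the following hold.
\begin{enumerate}
\item If $F'=0$ almost everywhere, then
\begin{equation}
\dot C_K(0)=\frac1{\sigma^2}.
\end{equation}
\item If $F$ satisfies \eqref{eq:band}, then
\begin{equation}
\dot C_K(0)<\frac1{\sigma^2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
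See Section~\ref{sec:proof1}.
\end{IEEEproof}

Part~1) is a short consequence of classical prediction theory, and Part~2) is the main contribution. If the spectral density has a version that is continuous almost everywhere, then exactly one of the two parts applies. Within this class of spectra, quantization is therefore lossless if, and only if, the spectrum is singular. The theorem leaves out densities that are positive on a set of positive measure but have essential infimum zero on every interval. We also do not determine the size of the loss; the bound that the proof gives is very small.

\section{Quantizing the Fading Process}
\label{sec:cont}
We now apply the quantizer directly to $\mathbf H=(H_1,\dots,H_n)$, without noise. We write $\TV(\cdot,\cdot)$ for the total variation distance between the laws of two random variables.

If the fading is bandlimited, then an unquantized observer can detect any given shift of $H_n$ with error probability tending to zero as $n\to\infty$. The next theorem shows that, under \eqref{eq:band}, a quantized observer cannot.

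\begin{theorem}
\label{thm:cont}
Let $K\ge2$.
\begin{enumerate}
\item Suppose that $F$ satisfies \eqref{eq:band}. There is an $\alpha_0\in(0,1)$, depending only on the length of the interval, and a finite $C=C(K,F)$ such that
\begin{equation}
\label{eq:holder}
\TV\bigl(q(\mathbf H+\boldsymbol\theta),\,q(\mathbf H)\bigr)\le C\sum_{j=1}^n|\theta_j|^{\alpha}
\end{equation}
with $\alpha=\alpha_0/K^2$, for every $n$, every adaptive $K$-level quantizer $q$, and every $\boldsymbol\theta\in\CC^n$.
\item Suppose that $F$ is constant on some interval. There is a finite $\alpha_1=\alpha_1(F)$ such that no bound of the form \eqref{eq:holder}, uniform in $n$, $q$, and $\boldsymbol\theta$, holds with $\alpha>\alpha_1/K^2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof2}.
\end{IEEEproof}

Thus, for bandlimited spectra that satisfy \eqref{eq:band}, the best exponent is of exact order $K^{-2}$.

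\begin{corollary}
\label{cor:pred}
Assume \eqref{eq:band}. Let $Y^{k-1}$ be obtained from $H_1,\dots,H_{k-1}$ by an adaptive $K$-level quantizer, and let $\mathcal A(Y^{k-1})\subset\CC$ be a Borel set of area at most $a\in(0,1]$. Then
\begin{equation}
\Pr\bigl(H_k\in\mathcal A(Y^{k-1})\bigr)\le(C+1)\,a^{\alpha/3}.
\end{equation}
In particular, the mean squared error in predicting $H_k$ from $Y^{k-1}$ is bounded away from zero, uniformly in $k$ and in the quantizer.
\end{corollary}
\begin{IEEEproof}
Let $q_k$ report whether its input lies in $\mathcal A(Y^{k-1})$. Shift $H_k$ by an independent variable that is uniform on the disc of radius $a^{1/3}$ about zero. The shifted sample lies in $\mathcal A(Y^{k-1})$ with probability at most $a^{1/3}/\pi$, and by \eqref{eq:holder} the shift changes this probability by at most $Ca^{\alpha/3}$. For the last claim, take $\mathcal A$ to be a small disc about the prediction.
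\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof1}
By scaling the input we may assume that $\sigma=1$. We write $\I\{\cdot\}$ for the indicator function.

\subsection{Part 1)}
We first show that one-bit observations allow arbitrarily good prediction. Let $\{\varepsilon_k\}$ be i.i.d.\ and uniform on $\{1,i\}$, and let $\{T_k\}$ be i.i.d.\ with density $\varphi(t)=1/(\pi(1+t^2))$. The two sequences are independent of each other and of the fading. Put
\begin{equation*}
B_k=\I\{\Real(\bar\varepsilon_kH_k)>T_k\},\qquad
V_k=2\varepsilon_k\,\frac{B_k-\I\{0>T_k\}}{\varphi(T_k)}.
\end{equation*}
Given the fading, the $V_k$ are independent with means $H_k$. Moreover, $\E|V_k|^2<\infty$. Hence $\{V_k-H_k\}$ is white, of some variance $v>0$, and is uncorrelated with the fading.

By the Szeg\H{o}--Kolmogorov formula \cite[Ch.~XII]{doob53}, the error of the best linear predictor of $V_k$ from its infinite past is $\exp\int\log(F'+v)$, which equals $v$. This error is also $v$ plus the error in linearly predicting $H_k$ from the same past. The latter error is therefore zero. Consequently, for every $\delta>0$ there are an $n$, a fixed realization of $\{\varepsilon_k,T_k\}$, and a function $\hat H$ such that
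\begin{equation*}
\E\bigl|H_n-\hat H(B^{n-1})\bigr|^2\le\delta .
\end{equation*}

Send $\mathbf x=(\sqrt\xi,\dots,\sqrt\xi,\xi)$, and apply the above half-plane quantizers to $\tilde Y_k/\sqrt\xi$ for $k<n$. At time $n$, report whether $|\tilde Y_n|\ge\xi\tau$, where $\tau=\max\{|\hat H(Y^{n-1})|-\eta,0\}$ and $\eta>0$. With zero input, this event has conditional probability $e^{-\xi^2\tau^2}$. We keep only the last term of the chain rule and, as in \cite{KL12}, bound the binary entropy by $\log2$:
\begin{equation*}
D(P_{\mathbf x}\|P_{\mathbf 0})\ge\xi^2\,\E\bigl[\tau^2\,\I\{|\tilde Y_n|\ge\xi\tau\}\bigr]-\log2 .
\end{equation*}
As $\xi\to\infty$ we have $\|\mathbf x\|_2^2/\xi^2\to1$ and, almost surely, $Y^{n-1}\to B^{n-1}$ and $\tilde Y_n/\xi\to H_n$. Fatou's lemma and \eqref{eq:formula} give
\begin{equation*}
\dot C_K(0)\ge\E\Bigl[\max\{|H_n|-2\eta,0\}^2\;\I\bigl\{|H_n-\hat H(B^{n-1})|<\eta\bigr\}\Bigr].
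\end{equation*}
The right-hand side tends to one as first $\delta$ and then $\eta$ tend to zero.

\subsection{Part 2)}
Fix $n$, $q$, and $\mathbf x$, and compute all expectations with $\mathbf x$ as the input. Define
\begin{equation*}
\hat\ell_k=\log\frac{P_{\mathbf x}(Y_k|Y^{k-1})}{P_{\mathbf 0}(Y_k|Y^{k-1})},\qquad
\ell_k=|\tilde Y_k|^2-|Z_k|^2 .
\end{equation*}
Then $D(P_{\mathbf x}\|P_{\mathbf 0})=\sum_k\E\hat\ell_k$ and $\E\ell_k=|x_k|^2$. Given $(\mathbf H,Y^{k-1})$, weighting by $e^{-\ell_k}$ turns the law of $\tilde Y_k$ into that of $Z_k$, and hence the law of $Y_k$ into $P_{\mathbf 0}(\cdot|Y^{k-1})$. Thus $\E e^{\hat\ell_k-\ell_k}=1$, and
\begin{equation}
\label{eq:loss}
|x_k|^2-\E\hat\ell_k=\E\,\psi(\ell_k-\hat\ell_k),\qquad
\psi(u)\triangleq u-1+e^{-u}\ge\tfrac13\min\{u^2,|u|\}.
\end{equation}

Suppose that $\xi=|x_k|>0$. Given $Y^{k-1}$, the variable $\hat\ell_k$ takes at most $K$ values. We show in two ways that $\ell_k$ is unlikely to be close to any of them.

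First, given $(\mathbf H,Y^{k-1})$, the variable $\ell_k$ is Gaussian with variance $2\xi^2|H_k|^2$. Since $\E|H_k|^{-1}=\sqrt\pi$,
\begin{equation}
\label{eq:small1}
\Pr\bigl(|\ell_k-\hat\ell_k|\le\eta\xi\bigr)\le K\eta .
\end{equation}

Second, condition on the noise sequence. Then $Y^{k-1}$ is an adaptive $K$-level quantization of $H_1,\dots,H_{k-1}$. The event $|\ell_k-\hat\ell_k|\le\eta\xi^2$ confines $H_k$ to at most $K$ annuli or discs that are determined by $Y^{k-1}$, each of area at most $2\pi\eta$. For $2\pi K\eta\le1$, Corollary~\ref{cor:pred} gives
\begin{equation}
\label{eq:small2}
\Pr\bigl(|\ell_k-\hat\ell_k|\le\eta\xi^2\bigr)\le(C+1)(2\pi K\eta)^{\alpha/3}.
\end{equation}

Choose $\eta=\eta(K,F)>0$ so that both bounds are at most $1/2$. Using \eqref{eq:small1} if $\xi\le1$ and \eqref{eq:small2} if $\xi>1$, we obtain from \eqref{eq:loss} that
\begin{equation*}
\E\hat\ell_k\le\Bigl(1-\frac{\eta^2}6\Bigr)|x_k|^2 .
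\end{equation*}
This also holds when $x_k=0$, because $\psi\ge0$. Summing over $k$ and using \eqref{eq:formula} yields $\dot C_K(0)\le1-\eta^2/6$.

\section{Proof of Theorem~\ref{thm:cont}}
\label{sec:proof2}
We shall add two small bandlimited sequences to the fading, which hardly changes its law. The first is a noise that is concentrated on a window of $m$ samples around the shifted one. The second acts on this window as an independent dither on every sample. It is much larger outside the window, so the quantizer can learn about it there. But it is negligible beyond $O(m)$ samples, so only $O(m)$ bits can be learned. This leads to the following finite model.

\subsection{A Finite Model}
We index vectors in $\RR^m$ by $\ZZ_m=\ZZ/m\ZZ$. For $k<m/2$, let $\mathcal T_k$ be the $(2k+1)$-dimensional space of real vectors whose discrete Fourier transform is supported on $\{-k,\dots,k\}$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal T_k$. Let $\TT=\RR/\ZZ$, which we identify with $[0,1)$.

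Fix $0<\rho<1/8$ and put
\begin{equation}
\lambda=\rho/10,\qquad R=e^{\lambda m},\qquad d=\lfloor\rho m\rfloor .
\end{equation}
Let $U$ be uniform on $\TT^m$, let $G$ be an independent standard Gaussian vector in $\RR^m$, and let $W=R^{-1}\Pi_dG$.

A \emph{protocol} produces, one after another, a fixed number of symbols from $\{1,\dots,K\}$. Each $j\in\ZZ_m$ has its own step, fixed in advance, which we call step $j$. Its symbol is a Borel function of the earlier symbols and of
\begin{equation*}
U_j+W_j+\tau\,\I\{j=0\}\pmod 1 ,
\end{equation*}
where $\tau\in\RR$. The symbol of every other step is a Borel function of the earlier symbols and of the whole vector $U$. Let $Q_\tau$ be the law of the sequence of symbols.

\begin{proposition}
\label{prop:finite}
There is a $\kappa_0=\kappa_0(\rho)\in(0,1)$ with the following property. Let $K\ge2$, $M\ge1$, and $\kappa=\kappa_0/K^2$. If $m\ge m_0(\rho,K,M)$ and $|\tau|\le R^{-6}$, then every protocol with at most $Mm$ steps satisfies
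\begin{equation*}
\sum_y|Q_\tau(y)-Q_0(y)|\le e^{-\kappa m}.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:proofprop}.
\end{IEEEproof}

\subsection{Part 1)}
A modulation of the fading can be absorbed into the quantizer. We may thus assume that $F'\ge f_0$ on $[-2\rho,2\rho]$, with $0<\rho<1/8$.

The covariance matrix $\Sigma$ of $\mathbf H$ is nonsingular. Let $b\in\ell^2(\ZZ)$ be bandlimited to $[-2\rho,2\rho]$, and let $\mathbf b$ be its restriction to the $n$ samples. Parseval's identity and the Cauchy--Schwarz inequality give $|\mathbf a^*\mathbf b|^2\le\|b\|_2^2\,\mathbf a^*\Sigma\mathbf a/f_0$ for all $\mathbf a\in\CC^n$. Hence $\mathbf b^*\Sigma^{-1}\mathbf b\le\|b\|_2^2/f_0$, and by Pinsker's inequality
\begin{equation}
\label{eq:CM}
\TV(\mathbf H+\mathbf b,\mathbf H)\le\|b\|_2/\sqrt{f_0}.
\end{equation}

Fix $n$. For $t>0$, let $\omega(t)$ be the supremum of $\TV(q(\mathbf H+t\mathbf e_k),q(\mathbf H))$ over all adaptive $K$-level quantizers $q$ and all coordinate vectors $\mathbf e_k$. Since $\Sigma$ is nonsingular, $\omega(t)=O(t)$, with a constant that may depend on $n$. Thus, for $0<\alpha\le1$,
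\begin{equation*}
B\triangleq\sup_{t>0}\omega(t)\,t^{-\alpha}<\infty .
\end{equation*}
Translations and rotations can be absorbed into the quantizer, and $\mathbf H$ is circularly symmetric. Changing one coordinate at a time therefore gives
\begin{equation}
\label{eq:apriori}
\TV\bigl(q(\mathbf H+\boldsymbol\theta),q(\mathbf H+\boldsymbol\theta')\bigr)\le B\sum_j|\theta_j-\theta'_j|^\alpha .
\end{equation}
It remains to choose $\alpha$ and to bound $B$ independently of $n$.

\emph{The two perturbations.} Relabel time so that the sample shifted by $t$ has index $0$. Let $m$ be a large odd integer, and identify the window $\mathcal W=\{j\colon|j|<m/2\}$ with $\ZZ_m$. Take $U$ and $W$ as in the finite model, independent of the fading, and extend $W$ periodically. With $\sinc x=\sin(\pi x)/(\pi x)$, define
\begin{equation*}
\Delta=tR^6,\qquad\phi_j=\sinc(2j/m)^d,\qquad
b_j=\Delta\phi_jW_j,\qquad b'_j=\Delta P(j)\sinc(\rho j/m)^{2m}.
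\end{equation*}
Here $P$ is the polynomial of degree less than $m$ for which $b'_j=\Delta\phi_jU_j$ on $\mathcal W$. The sequence $b$ is bandlimited to $[-2\rho,2\rho]$. The sequence $b'$ is bandlimited to $[-\rho,\rho]$, because multiplication by a polynomial does not enlarge the support of a Fourier transform.

We have $|\phi_j|\le1$ everywhere and $|\phi_j|\le\pi^{-d}(m/(2|j|))^d$ outside $\mathcal W$. On $\mathcal W$ we have $\sinc(\rho j/m)\ge1/2$, and hence $|P(j)|\le4^m$. Lagrange's formula then gives, for all real $x$,
\begin{equation*}
|P(x)|\le4^m\,\frac{(2|x|+m)^{m-1}}{(m-1)!}\le\bigl(4e(1+2|x|/m)\bigr)^m .
\end{equation*}
Since $\sinc^2x\le\min\{1,x^{-2}\}$, there is a $C_1=C_1(\rho)\ge1$ such that
\begin{equation*}
|b'_j|\le\Delta\bigl(C_1\min\{1,m/|j|\}\bigr)^m .
\end{equation*}
These bounds show that $\E\|b+b'\|_2\le te^{C_2m}$ for large $m$, with $C_2=C_2(\rho)>0$. We now set
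\begin{equation*}
\alpha=\frac{\kappa}{C_2+1},
\end{equation*}
which has the form $\alpha_0/K^2$, and we take $m$ to be the largest odd integer with $te^{(C_2+1)m}\le1$. Then $m\to\infty$ as $t\to0$, and
\begin{equation}
\label{eq:choice}
\E\|b+b'\|_2\le e^{-m},\qquad e^{-\kappa m}\le e^2t^\alpha .
\end{equation}

\emph{Truncation.} Let
\begin{equation*}
\tilde b_j=b_j\,\I\{j\in\mathcal W\}+b'_j\,\I\{|j|\le3C_1m\}.
\end{equation*}
Since $R^6=e^{0.6\rho m}$ and $\log\pi>1.1$, both $\Delta\pi^{-d}$ and $\Delta3^{-m}$ are at most $te^{-\rho m/2}$ for large $m$. Also $\alpha d\ge2$ for large $m$, and $\E|W_j|^\alpha\le1$. Summing the tails gives
\begin{equation*}
\sum_j\E|b_j+b'_j-\tilde b_j|^\alpha\le C_3\,m\,e^{-\alpha\rho m/2}\,t^\alpha
\end{equation*}
with $C_3=C_3(\rho)$. Apply \eqref{eq:CM} and \eqref{eq:apriori} conditionally on $(U,W)$. For $z\in\{0,t\}$ we obtain
\begin{equation}
\label{eq:replace}
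\TV\bigl(q(\mathbf H+z\mathbf e_0),\,q(\mathbf H+\tilde{\mathbf b}+z\mathbf e_0)\bigr)\le\frac{e^{-m}}{\sqrt{f_0}}+BC_3\,m\,e^{-\alpha\rho m/2}\,t^\alpha .
\end{equation}

\emph{Reduction to the finite model.} Condition on the fading and consider $q(\mathbf H+\tilde{\mathbf b}+z\mathbf e_0)$. Indices outside the $n$ given samples are assigned constant quantizers. Since $\phi_0=1$, the quantizer input at $j\in\mathcal W$ is
\begin{equation*}
H_j+\Delta\phi_j\bigl(U_j+W_j+\tau\,\I\{j=0\}\bigr),\qquad\tau=z/\Delta\in\{0,R^{-6}\}.
\end{equation*}
Except with probability at most $2m/R$, all $m$ expressions in parentheses lie in $[0,1)$, so that reducing them modulo one has no effect. The other inputs with $|j|\le3C_1m$ are functions of $U$. The outputs before these indices are constants, and the outputs after them are functions of earlier outputs. Hence Proposition~\ref{prop:finite} applies with $M=6C_1+1$. Together with \eqref{eq:replace}, it gives
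\begin{equation*}
\omega(t)\le e^{-\kappa m}+\frac{4m}R+\frac{2e^{-m}}{\sqrt{f_0}}+2BC_3\,m\,e^{-\alpha\rho m/2}\,t^\alpha .
\end{equation*}
We may assume that $\kappa_0<\lambda$. By \eqref{eq:choice}, there are then $t_0>0$ and $C_4$, depending only on $(\rho,f_0,K)$, such that $\omega(t)\le(C_4+B/2)t^\alpha$ for $t\le t_0$. Since $\omega\le1$,
\begin{equation*}
B\le\max\{t_0^{-\alpha},\,C_4+B/2\}.
\end{equation*}
As $B$ is finite, $B\le\max\{t_0^{-\alpha},2C_4\}$. This bound does not depend on $n$, so \eqref{eq:apriori} proves Part~1).

\subsection{Part 2)}
By Runge's theorem, $1/z$ can be approximated uniformly by polynomials on any proper closed arc of the unit circle. Hence, for every such arc, there is a polynomial $p_*$ with
\begin{equation}
\label{eq:runge}
p_*(0)=1\qquad\text{and}\qquad|p_*|\le1/2\ \text{on the arc}.
\end{equation}
Take an arc that contains $e^{-2\pi i\nu}$ for every $\nu$ in the support of the spectrum. Write $p_*^N(z)=\sum_{l=0}^{n-1}p_lz^l$, where $n=N\deg p_*+1$, and let $t=2^{-N}$. Then $\sum_lp_lH_{n-l}$ has variance at most $t^2$.

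Let $\vartheta_l=\Real(p_lH_{n-l})/(2t)$, and let $\{U_l\}$ be independent uniform dithers. At time $n-l$, report which of $K$ equal arcs of $\TT$ contains $\vartheta_l+U_l$. Let $\hat\vartheta_l$ be the midpoint of this arc minus $U_l$. Modulo one, the errors $\hat\vartheta_l-\vartheta_l$ are i.i.d.\ uniform on $[-\frac1{2K},\frac1{2K}]$ and independent of the fading. Therefore
\begin{equation*}
\E\,e^{2\pi i\sum_l\hat\vartheta_l}=\sinc(1/K)^n\;\E\,e^{2\pi i\sum_l\vartheta_l}\ge e^{-2n/K^2}e^{-\pi^2/4}.
\end{equation*}
Adding $t$ to $H_n$ reverses the sign of this expectation. For some value of the dithers, this shift thus changes the output law by at least $e^{-2n/K^2-\pi^2/4}$ in total variation. Letting $N\to\infty$ shows that \eqref{eq:holder} requires $\alpha\le2\deg p_*/(K^2\log2)$.

\section{Proof of Proposition~\ref{prop:finite}}
\label{sec:proofprop}
For a function $f$ on $\TT$ or $\TT^m$, we write $\hat f$ for its Fourier coefficients and call their support its \emph{spectrum}. We put $\chi_a(x)=e^{2\pi iax}$. We use three classical facts \cite{katznelson04}.
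\begin{itemize}
\item A trigonometric polynomial $f$ of degree $N$ satisfies Bernstein's inequality $\|f'\|_\infty\le2\pi N\|f\|_\infty$.
\item The Fej\'er kernel $\mathcal F_N$, whose coefficients are $\max\{1-|a|/N,0\}$, is a probability density with $\int_{-1/2}^{1/2}|x|\,\mathcal F_N(x)\,dx=O(N^{-1}\log N)$.
\item The kernel $2\mathcal F_{2N}-\mathcal F_N$ has coefficients equal to one on $[-N,N]$.
\end{itemize}
Products of vectors are taken entrywise. If $b\in\mathcal T_k$ and $k\le d$, then $b\,\mathcal T_{d-k}\subset\mathcal T_d$, and so by duality
\begin{equation}
\label{eq:product}
\|\Pi_{d-k}(ba)\|_2\le\|b\|_\infty\|\Pi_da\|_2,\qquad a\in\RR^m .
\end{equation}

\subsection{Three Lemmas}

\begin{lemma}
\label{lem:lagrange}
Let $0<s<1$ and $2\le2k\le sm$, and let $S\subset\ZZ_m$ have $2k+1$ elements. For each $j\in S$ there is a $b\in\mathcal T_k$ that equals one at $j$, vanishes on the rest of $S$, and satisfies $\|b\|_\infty\le(e/s)^{sm}$. These vectors form a basis of $\mathcal T_k$.
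\end{lemma}
\begin{IEEEproof}
Take
\begin{equation*}
b_x=\prod_{l\in S\setminus\{j\}}\frac{\sin(\pi(x-l)/m)}{\sin(\pi(j-l)/m)} .
\end{equation*}
The $i$th closest point to $j$ in $S\setminus\{j\}$ is at cyclic distance at least $i/2$, so its denominator has modulus at least $i/m$. Hence $\|b\|_\infty\le m^{2k}/(2k)!\le(em/(2k))^{2k}\le(e/s)^{sm}$. The $2k+1$ vectors are clearly linearly independent.
\end{IEEEproof}

The next lemma is an approximate list-recovery bound. It places no restriction on the sizes of the list elements. The filtering step in its proof goes back to Szeg\H{o}'s theorem on power series with finitely many distinct coefficients \cite{szego22}; see also \cite{BSW18}.

\begin{lemma}
\label{lem:list}
Fix $0<\rho<1/4$, $\epsilon>0$, and an integer $L\ge1$. Let $m$ be sufficiently large in terms of these, and let $\rho m\le d<m/2$. For any sets $A_j\subset\RR$ with $|A_j|\le L$, the set
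\begin{equation*}
\Bigl\{a\in\prod_{j\in\ZZ_m}A_j\colon\ \|\Pi_da\|_2\le1\Bigr\}
\end{equation*}
can be partitioned into at most $e^{\epsilon m}$ classes, each of $\ell^\infty$-diameter at most $e^{\epsilon m}$.
\end{lemma}
\begin{IEEEproof}
Choose $s\in(0,\rho)$ so that $(e/s)^s$ and $L^s$ are both at most $e^{\epsilon/2}$, and put $k=\lfloor sm/2\rfloor$. Choose an integer $J$ with $L^{4L^3/(sJ)}\le e^{\epsilon/2}$.

\emph{Filters.} For a polynomial $p(z)=\sum_lp_lz^l$, write $(p*u)_j=\sum_lp_lu_{j-l}$ and $\|p\|_1=\sum_l|p_l|$. For every $\eta>0$ there is a polynomial $p$, not depending on $m$, such that $p_0=1$ and
\begin{equation}
\label{eq:filter}
\|p*u\|_\infty\le\eta\|u\|_\infty\qquad\text{whenever }\Pi_{d-k}u=0 .
\end{equation}
To see this, take $p_*$ as in \eqref{eq:runge} for the arc $\{e^{2\pi i\nu}\colon\rho/4\le|\nu|\le1/2\}$. Let $\zeta$ be a smooth function that is supported on this arc and equals one where $|\nu|\ge\rho/2$. Since $d-k\ge\rho m/2$, the filter $p_*^N$ acts on such a $u$ in the same way as the multiplier $\zeta p_*^N$. As $N\to\infty$, the $C^1$ norm of this multiplier tends to zero, and hence so does the sum of the moduli of its Fourier coefficients. This proves \eqref{eq:filter}.

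Put $\eta_1=1/2$. For $i=1,\dots,J$, let $p^{(i)}$ satisfy \eqref{eq:filter} with $\eta=\eta_i/4$, and put $\eta_{i+1}=\eta_i/(2\|p^{(i)}\|_1)$.

\emph{Splitting a class.} We start with the whole set as one class and split repeatedly. For a class $\mathcal C$, let $A_j(\mathcal C)$ be the set of values that its members take at $j$, and let $\Delta_j$ be the diameter of this set. Call $\mathcal C$ \emph{terminal} if at most $2k$ of the $\Delta_j$ exceed $e^{\epsilon m}$.

Suppose that $\mathcal C$ is not terminal, and consider the polyhedron
\begin{equation*}
\{b\in\mathcal T_k\colon|b_j|\Delta_j\le1\text{ for all }j\}.
\end{equation*}
Lemma~\ref{lem:lagrange}, applied to $2k+1$ positions with $\Delta_j>e^{\epsilon m}$, shows that its points satisfy $\|b\|_\infty\le me^{-\epsilon m/2}$. It therefore has a vertex $b$, and at a vertex $|b_j|\Delta_j=1$ for at least $2k+1$ positions. Call these positions \emph{tight}.

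For $a,a'\in\mathcal C$, let $u=b(a-a')$. Then $\|u\|_\infty\le1$ and, by \eqref{eq:product}, $\|\Pi_{d-k}u\|_2\le2me^{-\epsilon m/2}$. Applying \eqref{eq:filter} to $u-\Pi_{d-k}u$ gives, for large $m$,
\begin{equation}
\label{eq:filtered}
\|p^{(i)}*u\|_\infty\le\eta_i/2,\qquad i=1,\dots,J .
\end{equation}

Call a position $j$ \emph{$i$-bad} if two elements of $b_jA_j(\mathcal C)$ are at a distance in $(\eta_{i+1},\eta_i]$. Each position is $i$-bad for at most $L^2$ values of $i$, so for some $i$ at most $L^2m/J$ positions are $i$-bad. Split $\mathcal C$ according to the values at these positions and at the positions $1,\dots,\deg p^{(i)}$. For large $m$ this produces at most $L^{2L^2m/J}$ subclasses.

We claim that $|u_j|\le\eta_{i+1}$ for $j=1,\dots,m$ whenever $a$ and $a'$ lie in the same subclass. We use induction on $j$. At a position used for splitting, $u_j=0$. At any other position, \eqref{eq:filtered} and the induction hypothesis give
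\begin{equation*}
|u_j|\le\eta_i/2+\|p^{(i)}\|_1\,\eta_{i+1}=\eta_i .
\end{equation*}
Since $j$ is not $i$-bad, it follows that $|u_j|\le\eta_{i+1}$.

\emph{Counting.} By the claim, each subclass has a strictly smaller diameter at every tight position, and so it takes fewer values there. Thus $\sum_j|A_j(\mathcal C)|$ drops by at least $2k+1\ge sm/2$ at each split, and all classes are terminal after at most $2L/s$ rounds. Their number is at most $L^{4L^3m/(sJ)}\le e^{\epsilon m/2}$. Finally, split each terminal class according to the values at the positions with $\Delta_j>e^{\epsilon m}$. This multiplies the number of classes by at most $L^{2k}\le e^{\epsilon m/2}$.
\end{IEEEproof}

The last lemma is a form of the Bochner--Fej\'er construction.

\begin{lemma}
\label{lem:kernel}
For every $\epsilon\in(0,1)$ there is an integer $L$ with the following property. Suppose we are given at most $1/\epsilon$ blocks, each of $r_0$ consecutive integers. Then there are a set $A\subset\ZZ$, with $0\in A$ and $|A|\le L$, and a probability density $\mu$ on $\TT$ with spectrum in $A+[-Lr_0,Lr_0]$, such that $0\le\hat\mu\le1$ everywhere and $\hat\mu\ge1-\epsilon$ on the blocks.
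\end{lemma}
\begin{IEEEproof}
Pick one point $a_i$ from each block. For $N\ge1$, let $\mathcal B_N$ be the set of sums $n_0+\sum_in_ia_i$ with integers $|n_0|\le Nr_0$ and $|n_i|\le N$. The blocks lie in $\mathcal B_1$, and $r_0\le|\mathcal B_N|\le(2N+1)^{1+1/\epsilon}r_0$. Hence $|\mathcal B_{N+1}|\le(1+\epsilon)|\mathcal B_N|$ for some $N$ that is bounded in terms of $\epsilon$. Take
\begin{equation*}
\mu=\frac1{|\mathcal B_N|}\Bigl|\sum_{a\in\mathcal B_N}\chi_a\Bigr|^2,\qquad\text{so that}\qquad
\hat\mu(a)=\frac{|\mathcal B_N\cap(\mathcal B_N+a)|}{|\mathcal B_N|}.
\end{equation*}
For $a\in\mathcal B_1$, both sets in the intersection lie in $\mathcal B_{N+1}$, so $\hat\mu(a)\ge1-\epsilon$. The spectrum lies in $\mathcal B_{2N}$, so we may take $A=\{\sum_in_ia_i\colon|n_i|\le2N\}$.
\end{IEEEproof}

\subsection{Constants and Preliminary Bounds}
We choose constants in the following order; $H_b$ denotes the binary entropy function.
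\begin{itemize}
\item Choose $s=s(\rho)\in(0,\rho)$ with $(e/s)^s\le e^{\lambda/2}$. Then $s\le\lambda/2$. Put $\gamma=s/(8K)$.
\item Choose $\delta>0$ so small that $\delta'\triangleq9\delta/\rho\le s/4$ and
\begin{equation}
\label{eq:delta}
H_b(\delta)+\delta+\delta'\log\frac1{2\gamma^3}\le\frac{s\gamma^2}8 .
\end{equation}
\item Choose $\epsilon>0$ so small that $2K^M(2\epsilon)^{\delta/2}\le e^{-1}$.
\item Take $L$ from Lemma~\ref{lem:kernel} for this $\epsilon$, and put $J=\lceil L^2/\delta\rceil$.
\end{itemize}
From now on $m$ is large in terms of these constants, and all estimates are uniform in the protocol.

Put $X=U+W$ modulo one. Call $a\in\ZZ^m$ \emph{resonant} if $\|\Pi_da\|_2\le mR$. Averaging over $W$ multiplies the Fourier coefficient at $a$ by $\exp(-2\pi^2\|\Pi_da\|_2^2/R^2)$. Thus, for bounded Borel functions $\Phi$ and $O$ on $\TT^m$ with $|O|\le1$,
\begin{equation}
\label{eq:L2}
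\bigl|\E[O(U)\Phi(X)]\bigr|\le\Bigl(\sum_{a\text{ resonant}}|\hat\Phi(a)|^2\Bigr)^{1/2}+e^{-m^2}\|\Phi\|_\infty .
\end{equation}

Next, suppose that $\|\Pi_da\|_2\le2mR$, and that $|a_l|\le r$ outside a set $S$ of at most $sm-1$ positions. Then
\begin{equation}
\label{eq:erasure}
|a_j|\le R^{1/2}\bigl(2m^{3/2}R+mr\bigr),\qquad j\in S .
\end{equation}
Indeed, enlarge $S$ to $2\lfloor sm/2\rfloor+1$ positions, and take the vector $b$ of Lemma~\ref{lem:lagrange} for $j$. It lies in $\mathcal T_d$ and satisfies $\|b\|_\infty\le R^{1/2}$. The bound follows from $a_j=\langle\Pi_da,b\rangle-\sum_{l\notin S}a_lb_l$.

Now fix a symbol sequence $y$, and feed every step the earlier symbols of $y$. Let $g_j\colon\TT\to\{0,1\}$ indicate the inputs for which step $j$ produces the symbol prescribed by $y$. Let $O_y(U)\in\{0,1\}$ indicate that all remaining steps produce their prescribed symbols. We suppress the dependence of $g_j$, and of the objects built from it, on $y$. With $f=g_0(\cdot+\tau)-g_0$,
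\begin{equation}
\label{eq:diff}
Q_\tau(y)-Q_0(y)=\E\Bigl[O_y(U)f(X_0)\prod_{j\ne0}g_j(X_j)\Bigr].
\end{equation}

Adaptivity is handled by the following observation. Suppose that the weight $\beta_j\ge0$ depends only on the symbols of $y$ up to and including step $j$, and that its sum over the symbol of step $j$ is at most $\Lambda_j$. Summing over the symbols from last to first gives
\begin{equation}
\label{eq:tree}
\sum_yO_y(U)\prod_j\beta_j\le\prod_j\Lambda_j .
\end{equation}

\subsection{Decomposition of the Quantizers}
We first remove the low frequencies of $f$. Let $\mathcal V=2\mathcal F_{2N}-\mathcal F_N$ with $N=\lceil R^5\rceil$. The function $\mathcal V*g_0$ is bounded by $3$ and has degree at most $3R^5$. Since $|\tau|\le R^{-6}$, Bernstein's inequality gives $\|\mathcal V*f\|_\infty\le57/R$. Put $h=f-\mathcal V*f$. Then
\begin{equation}
\label{eq:high}
|h|\le2,\qquad\hat h(a)=0\quad\text{for }|a|\le R^5 .
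\end{equation}
By \eqref{eq:tree}, replacing $f$ by $h$ in \eqref{eq:diff} causes a total error, summed over $y$, of at most $57K/R$.

Next, partition $\ZZ$ into blocks of $r_0=\lceil R^2\rceil$ consecutive integers. For $j\ne0$ and given earlier symbols, step $j$ divides $\TT$ into $K$ cells. The squared moduli of the Fourier coefficients of the $K$ indicators add up to one. Call a block \emph{heavy} if it carries more than $\epsilon$ of this total. Lemma~\ref{lem:kernel}, applied to the heavy blocks, gives $A_j$ and $\mu_j$, which depend only on the earlier symbols. Put
\begin{equation*}
u_j=\mu_j*g_j,\qquad v_j=g_j-u_j .
\end{equation*}
Then $0\le u_j\le1$ and $|v_j|\le1$, and the sum of $u_j$ over the symbol of step $j$ is one. The spectrum of $u_j$ lies within $Lr_0$ of $A_j$. The sum of $|\hat v_j|^2$ over any block is at most $\epsilon$, and so
\begin{equation}
\label{eq:flat}
\sum_{a=a_0}^{a_0+r_0-1}|\hat v_j(a)|^2\le2\epsilon,\qquad a_0\in\ZZ .
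\end{equation}
It remains to bound $\sum_y\sum_S|\E[O_y(U)\Phi_S(X)]|$, where $S$ ranges over the subsets of $\ZZ_m\setminus\{0\}$ and
\begin{equation*}
\Phi_S(x)=h(x_0)\prod_{j\in S}v_j(x_j)\prod_{j\notin S\cup\{0\}}u_j(x_j).
\end{equation*}

\subsection{The Terms with $|S|\ge\delta m$}
Choose $S'\subset S$ with $\lceil\delta m\rceil$ elements. If two resonant vectors agree outside $S'$, then \eqref{eq:erasure}, applied to their difference, shows that they differ by at most $2m^{3/2}R^{3/2}<r_0$ in each coordinate. We sum first over the coordinates in $S'$, using \eqref{eq:flat}, and then over the others, using Parseval's identity. This gives
\begin{equation*}
\sum_{a\text{ resonant}}|\hat\Phi_S(a)|^2\le4(2\epsilon)^{\delta m}.
\end{equation*}
There are at most $K^{Mm}2^m$ pairs $(y,S)$. By \eqref{eq:L2} and the choice of $\epsilon$, these terms contribute $O(e^{-m})$ in total.

\subsection{The Terms with $|S|<\delta m$}
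Fix $y$ and $S$, and put $S_0=S\cup\{0\}$ and $d'=\lfloor d/2\rfloor$.

\emph{A vector that vanishes on $S_0$.} Let $\Pi'$ be the orthogonal projection onto the vectors of $\mathcal T_{d'}$ that vanish on $S_0$. The diagonal entries of $\Pi_{d'}$ equal $(2d'+1)/m\ge\rho/2$, and $\Pi_{d'}-\Pi'$ is a projection of rank at most $2\delta m$. Hence $\Pi'_{jj}\ge\rho/4$ at all but $8\delta m/\rho$ positions. By a union bound, some realization $w$ of $\Pi'G/m$ satisfies $\|w\|_\infty\le1$, and $|w_j|\ge m^{-3}$ wherever $\Pi'_{jj}\ge\rho/4$. We fix this $w\in\mathcal T_{d'}$.

\emph{Clusters of frequencies.} Let $\Theta=R^{1/J}$. For $r=R^3\Theta^i$ with $0\le i<J$, the intervals $(r,r\Theta]$ are disjoint. So for one of these values of $r$, which we choose depending only on $y$, at most $L^2m/J\le\delta m$ of the sets $A_j$ contain two elements at a distance in $(r,r\Theta]$. Call $j$ \emph{regular} if $|w_j|\ge m^{-3}$ and $A_j$ contains no such pair. At most $\delta'm$ positions are irregular, and they include $S_0$.

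At a regular position, $A_j$ splits into clusters of diameter at most $r$ that are more than $r\Theta$ apart. Choose a representative $c$ in each cluster, with $0$ representing its own cluster. Since $Lr_0\le r$, we can write
\begin{equation*}
u_j=\sum_cu_{j,c},
\end{equation*}
where $u_{j,c}$ is the part of the Fourier series of $u_j$ within distance $2r$ of $c$.

\emph{Each oscillating component loses a constant factor.} Let $N=\lfloor r\Theta/2\rfloor$. For $j\ne0$, define
\begin{equation*}
\bar u_j=\mathcal F_N*u_j,\qquad\beta_j=\bar u_j+2\gamma^3,
\end{equation*}
and put $\beta_0=g_0+2\gamma^3$. We claim that at every regular position, pointwise,
\begin{equation}
\label{eq:gain}
|u_{j,0}|\le\beta_j,\qquad|u_{j,c}|\le(1-\gamma^2)\beta_j\quad\text{for }c\ne0 .
\end{equation}
Let $z_c=(\chi_c\mathcal F_N)*u_j$, so that $|z_c|\le1$ and $z_0=\bar u_j$. Since the clusters are far apart, $z_c=(\chi_c\mathcal F_N)*u_{j,c}$. The polynomial $\chi_{-c}u_{j,c}$ has degree at most $2r$, so Bernstein's inequality gives
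\begin{equation*}
\|u_{j,c}-z_c\|_\infty=O\Bigl(\frac{r\log N}N\Bigr)\|u_{j,c}\|_\infty=O\Bigl(\frac m\Theta\Bigr)\|u_{j,c}\|_\infty .
\end{equation*}
As $\Theta$ grows exponentially with $m$, it follows that $\|u_{j,c}-z_c\|_\infty=o(1)$. This proves the first bound in \eqref{eq:gain}.

If $c\ne0$, then $\hat{\mathcal F}_N$ vanishes at all nonzero multiples of $c$. So when $x'$ has density $\mathcal F_N$, the phase $\chi_c(x')$ is uniform on the unit circle. Now $z_c(x)$ is the expectation of this phase times the weight $u_j(x-x')$, which lies in $[0,1]$ and has mean $\bar u_j(x)$. The modulus of such an expectation is largest when the weight is the indicator of an arc of phases. Therefore
\begin{equation*}
|z_c|\le\frac{\sin(\pi\bar u_j)}\pi\le\bar u_j-\bar u_j^3\le(1-\gamma^2)\bar u_j+\gamma^3 .
\end{equation*}
The second step follows from Euler's product for the sine, and the third from $\gamma^2p-p^3\le\gamma^3$ for $p\ge0$. Since $\gamma^3<2\gamma^3(1-\gamma^2)$, the second bound in \eqref{eq:gain} follows for large $m$.

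\emph{Live patterns.} Expanding the factors at the regular positions gives $\Phi_S=\sum_{\mathbf c}\Phi_{S,\mathbf c}$, where the \emph{pattern} $\mathbf c=(c_j)$ selects one representative at each regular position. There are at most $L^m$ patterns, and $|\Phi_{S,\mathbf c}|\le2^m$. Call a pattern \emph{live} if the spectrum of $\Phi_{S,\mathbf c}$ contains a resonant vector. By \eqref{eq:L2}, the other patterns contribute at most $(4LK^M)^me^{-m^2}=O(e^{-m})$, summed over all $y$ and $S$. We need two facts about live patterns.

First, \emph{every live pattern has at least $sm/2$ nonzero entries.} Suppose not, and let $a$ be a resonant vector in its spectrum. The irregular positions and the nonzero entries together number at most $3sm/4$, and elsewhere $|a_j|\le2r\le2R^4$. Then \eqref{eq:erasure} gives $|a_0|<R^5$, which contradicts \eqref{eq:high}.

Second, \emph{there are at most $e^{\delta m}$ live patterns.} For each of them, choose a resonant vector $a$ in its spectrum. For $j\notin S_0$ choose $a'_j\in A_j$ with $|a'_j-a_j|\le Lr_0$, and put $a'_j=0$ on $S_0$. At a regular position, $a'_j$ lies in the cluster of $c_j$. Since $w$ vanishes on $S_0$, \eqref{eq:product} gives
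\begin{equation*}
\|\Pi_{d'}(wa')\|_2\le\|\Pi_{d'}(wa)\|_2+\|w(a'-a)\|_2\le mR+\sqrt m\,Lr_0\le R^3 .
\end{equation*}
The entries of $wa'/R^3$ come from lists of size at most $L$ that do not depend on the pattern. Distinct patterns give vectors $wa'/R^3$ at $\ell^\infty$-distance at least $m^{-3}\Theta>e^{\lambda m/(2J)}$. Apply Lemma~\ref{lem:list} with $\rho/3$, $d'$, and $\min\{\delta,\lambda/(2J)\}$ in place of $\rho$, $d$, and $\epsilon$. Distinct patterns fall into distinct classes, which proves the bound.

\emph{Summation.} At an irregular position $j\ne0$, the factor of $\Phi_{S,\mathbf c}$ has modulus at most $1\le\beta_j/(2\gamma^3)$. At position $0$, its modulus is at most $2\le2\beta_0/(2\gamma^3)$. By \eqref{eq:gain} and the first fact, every live pattern thus satisfies
\begin{equation*}
|\Phi_{S,\mathbf c}(x)|\le2\,(2\gamma^3)^{-\delta'm}\,e^{-s\gamma^2m/2}\prod_j\beta_j(x_j).
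\end{equation*}
For each $y$ there are at most $e^{(H_b(\delta)+\delta)m}$ pairs $(S,\mathbf c)$ with $|S|<\delta m$ and $\mathbf c$ live. The weight $\beta_j$ depends on the symbols after step $j$ only through $r$, which takes at most $J$ values. For each fixed value of $r$, \eqref{eq:tree} applies with $\Lambda_j=1+2K\gamma^3$. By \eqref{eq:delta} and the identity $2K\gamma^3=s\gamma^2/4$, the live patterns contribute in total at most
\begin{equation*}
2J\exp\Bigl(m\Bigl(\frac{s\gamma^2}8-\frac{s\gamma^2}2+2K\gamma^3\Bigr)\Bigr)=2J\,e^{-s\gamma^2m/8}.
\end{equation*}

Collecting all contributions, we obtain
\begin{equation*}
\sum_y|Q_\tau(y)-Q_0(y)|\le57Ke^{-\lambda m}+O(e^{-m})+2J\exp\Bigl(-\frac{s^3m}{512K^2}\Bigr).
\end{equation*}
Since $s\le\lambda/2$, Proposition~\ref{prop:finite} follows with $\kappa_0=s^3/1000$.

\end{document}
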